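# On Unbounded Weights in Sequential Prediction and Logarithmic Regret via Nested Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential prediction under the logarithmic loss when the covariates are i.i.d. from an unknown distribution, the labels are arbitrary, and the comparison model has unbounded parameters. For logistic regression in dimension $d$, we give a forecaster whose regret after $n\ge d$ rounds is $O(d\log n\cdot\log\log d)$, with no dependence on the norms of the weights or the covariates. This answers a question of Wu and Szpankowski, and for $n\ge d^2$ it is optimal up to the factor $\log\log d$. We also obtain regret $O(\log n)$ for every model whose label can be simulated from the signs of finitely many bounded-degree polynomials in the parameter. These models include softmax regression and ReLU networks with unrestricted weights. The guarantees hold with high probability, need only exchangeable covariates, and allow the labels to depend on future covariates.

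## 1 Introduction

A forecaster who wants to match the best logistic model in hindsight usually pays for the size of that model's weights. With weights of norm at most $B$ and covariates of norm at most one, Bayesian mixtures have regret of order $d\log(Bn)$ [7, 9]. Against adversarial covariates, some dependence on $B$ is necessary. Large weights approximate threshold functions, and an adversary who plays binary search then forces linear regret. We ask whether this dependence disappears when the covariates are random, even though their distribution is unknown and the model may be entirely wrong about the labels.

In round $t$, a forecaster $q$ sees a covariate $x_t$, announces a p.m.f. $q(\cdot\mid x^t,y^{t-1})$ on a finite set $\mathcal Y$, and then sees the label $y_t$. Write $q(y^n\Vert x^n)$ for the product of the probabilities it gives to the observed labels. Its worst-case regret on $x^n$ against a model $\{p_\theta\}$ is

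$$
\mathrm{Reg}(q;x^n):=\max_{y^n\in\mathcal Y^n}\ \sup_\theta\ \log\frac{\prod_{t\le n}p_\theta(y_t\mid x_t)}{q(y^n\Vert x^n)} .
$$

We use the following criterion of Wu, Heidari, Grama and Szpankowski [16].

**Definition 1.** The *minimax regret under an unknown covariate law* is

$$
\mathfrak M_n:=\inf_q\ \sup_\mu\ \mathbb E_{x^n\sim\mu^n}\big[\mathrm{Reg}(q;x^n)\big].
$$

The maximum over labels sits inside the expectation, so the adversary may see every covariate before choosing any label. The forecaster sees the covariates one at a time.

Our main example is unrestricted logistic regression, where $\mathcal Y=\{\pm1\}$, $p_\theta(y\mid x)=\sigma(y\,\theta^Tx)$, $\sigma(u)=1/(1+e^{-u})$, and $\theta$ and $x$ range over all of $\mathbb R^d$. Wu and Szpankowski [17] leave open whether this model admits a logarithmic regret bound that depends only on the dimension. We show that it does. For $n\ge 2d$,

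$$
\frac d4\log\frac{\lfloor n/d\rfloor}{2}\ \le\ \mathfrak M_n\ \le\ C\,d\,\log n\,\log\log(16d). \tag{1}
$$

The lower bound is standard, and the upper bound is new. Here and below, $C$ denotes a numerical constant.

The usual way to handle an unknown covariate law is to rebuild a cover of the model whenever the sample size doubles. This costs about $d\log n$ each time, and $d\log^2n$ in total. Our forecaster instead mixes over nested polyhedral regions of the parameter space. It refines a region using only covariates on which that region is undecided. A refinement then has a description length independent of $n$, and $O(\log n)$ refinements suffice. This argument applies to a broad family of models (Section 2). For logistic regression, a second argument that counts faces of polyhedra improves the dependence on $d$ (Section 3).

### 1.1 Related Work

Kakade and Ng [9] and Foster et al. [7] prove logarithmic regret for mixtures of logistic models under norm constraints, and Di Gennaro et al. [5] give a faster implementation. When all covariates are known in advance, Shtarkov's normalized maximum likelihood [14] is optimal. Jacquet et al. [8] study its regret for logistic regression, and Qian et al. [12] obtain norm-free $O(d\log n)$ bounds in this setting.

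For covariates that arrive sequentially from an unknown law, Bhatt and Kim [1] study experts built from VC classes. Wu et al. [16] introduce stochastic sequential covers, which give regret $O(d\log^2n)$ for such experts and $d\cdot\mathrm{polylog}(n)$ for real-valued parametric classes. The closest work is that of Wu and Szpankowski [17]. They sharpen these covers for VC classes, give a planar result for logistic regression, and state the problem we address.

Several of our tools come from computational geometry. Refining cells by random samples is due to Clarkson and Shor [3], Chazelle [2] and Meiser [11]. Lemma 1 is a form of the fact that a cell of a vertical decomposition is determined by $2d$ hyperplanes, due to Ezra et al. [6]. We also use the sample compression argument of Littlestone and Warmuth [10] and the backwards analysis of Seidel [13]. Wu et al. [16] combine a similar permutation argument with a union bound over the model.

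## 2 Logarithmic Regret via Nested Regions

All of our forecasters are mixtures. Suppose that a *randomized expert* chooses a p.m.f. $q_t$ in round $t$ from $x^t$, $y^{t-1}$ and private randomness. Averaging over that randomness, set

$$
\bar q(y^t\Vert x^t):=\mathbb E\prod_{i\le t}q_i(y_i). \tag{2}
$$

Summing over $y_t$ gives $\bar q(y^{t-1}\Vert x^{t-1})$, so successive ratios define a deterministic forecaster. This is Vovk's aggregating algorithm for the logarithmic loss [15].

### 2.1 Main upper bound

We work with models whose labels can be simulated from finitely many signs. All maps are assumed measurable, and signs take values in $\{-,0,+\}$.

**Definition 2.** A family $\{p_\theta\}_{\theta\in\mathbb R^D}$ on $K\ge2$ labels is a *$(D,k,K)$ sign model* if there are a known distribution $\nu$, affine functions $g_1(\cdot\,;x,\xi),\dots,g_k(\cdot\,;x,\xi)$ on $\mathbb R^D$, and a map $G$ such that

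$$
p_\theta(y\mid x)=\nu\big\{\xi:\ G\big(x,\xi,\operatorname{sgn}g_1(\theta;x,\xi),\dots,\operatorname{sgn}g_k(\theta;x,\xi)\big)=y\big\}.
$$

**Theorem 1.** *Every $(D,k,K)$ sign model has a deterministic forecaster $q$ with the following property. For all $n$, all $\delta\in(0,1)$ and all exchangeable $x^n$, with probability at least $1-\delta$,*

$$
\mathrm{Reg}(q;x^n)\le C\log K\left(D\log(2DKk)\,\log\Big(e+\frac nD\Big)+\log\frac1\delta\right).
$$

The proof is in Appendix A. Integrating the tail gives the same bound on $\mathfrak M_n$ without the term in $\delta$.

To describe the expert, call an inequality $g>0$ or $g\ge0$, with $g$ affine, a *condition*. The *blank* is the condition $0\ge0$. A polyhedron may have many facets, but each of its points lies in a subpolyhedron that can be reconstructed from only $2D$ of them.

**Lemma 1.** *There is a map $P_D$ from sequences of $2D$ conditions to subsets of $\mathbb R^D$, each an intersection of finitely many conditions, with the following property. If $\theta$ satisfies a finite set $H$ of conditions, then there are $h_1,\dots,h_{2D}$, each blank or in $H$, such that*

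$$
\theta\in P_D(h_1,\dots,h_{2D})\subseteq\bigcap H .
$$

A *bundle* is a list of $s$ affine functions. It *cuts* a set $R$ if one of its functions has non-constant sign on $R$.

Fix an integer $m>2D$. A *code* is a sequence of $2D$ symbols. Each symbol is either blank or names a position in $\{1,\dots,m\}$, an index in $\{1,\dots,s\}$, and one of the relations $>0$, $\ge0$, $<0$, $\le0$. Given a list of $m$ bundles, a code $a$ specifies $2D$ conditions, and hence a set that we write as $P_D(a)$. The number of codes is

$$
b:=(4ms+1)^{2D}.
$$

> **Algorithm 1** (Nested regions for bundles $W_1,W_2,\dots$)
>
> Start with $R=\mathbb R^D$ and an empty list. In round $t$:
>
> 1. Set $R_t=R$.
> 2. If $W_t$ cuts $R$, append it to the list.
> 3. If the list has $m$ bundles, call a code $a$ *admissible* when $R\cap P_D(a)$ is nonempty and no listed bundle cuts it. Draw an admissible $a$ uniformly, replace $R$ by $R\cap P_D(a)$, and empty the list.

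The expert of Theorem 1 builds $W_t$ from $x_t$ and $K$ fresh draws of $\xi$. It predicts with a normalized upper bound on $\{p_\theta(\cdot\mid x_t):\theta\in R_t\}$. Whatever the label, its excess loss relative to any $\theta\in R_t$ is controlled by the probability that $W_t$ cuts $R_t$. The probabilistic analysis therefore never involves the labels.

### 2.2 Examples

**Example 1** (Binary regression with any link). Let $p_\theta(1\mid x)=F(\theta^Tx)$ for a distribution function $F$. Draw $\xi\sim F$ and output $1$ when $\theta^Tx-\xi\ge0$. This is a $(d,1,2)$ sign model, so

$$
\mathfrak M_n\le C\,d\log(2d)\log(e+n/d).
$$

The link need not be continuous or log-concave. Logistic and probit regression are special cases.

**Example 2** (Softmax regression). Let $p_\theta(y\mid x)\propto\exp(\theta_y^Tx)$ for $y\in\{1,\dots,K\}$. With independent Gumbel variables $\xi_y$, the label has the law of $\arg\max_y(\theta_y^Tx+\xi_y)$, which pairwise comparisons determine. Thus $D=dK$ and $k=\binom K2$, and

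$$
\mathfrak M_n\le C\,dK\log(dK)\log K\,\log\big(e+n/(dK)\big).
$$

**Example 3** (ReLU networks). Let $p(1\mid x)=\sigma\big(\sum_{j\le h}a_j\max\{w_j^Tx,0\}\big)$, and take $(w_j,v_j)_{j\le h}$ as the parameter, with $v_j=a_jw_j$. For logistic $\xi$, the label is determined by the signs of $w_j^Tx$ for $j\le h$ and of $\sum_{j\in S}v_j^Tx-\xi$ for $S\subseteq\{1,\dots,h\}$. These networks thus form a subfamily of a $(2hd,h+2^h,2)$ sign model, and

$$
\mathfrak M_n\le C\,hd\,(h+\log d)\log(e+n).
$$

More generally, bounded-degree polynomials in the weights are affine in the vector of monomials. Every fixed ReLU architecture therefore has $\mathfrak M_n=O(\log n)$.

## 3 Near-Optimal Regret for Logistic Regression

The factor $\log d$ in Example 1 is the price of a code. To reduce it, we make $m$ polynomial in $d$, so that only about $\log n/\log d$ refinements occur. We can then no longer afford constant regret on each of the $m$ rounds that cut a region. We pass those rounds to the following forecaster.

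**Proposition 1.** *Let $m\ge16$, $M=2\lceil\log m\rceil+1$ and $\Lambda=54\log(3M)$. For unrestricted logistic regression there is a deterministic forecaster $q^{(m)}$ such that, for all $n\le m$ and all exchangeable $x^n$,*

$$
\mathbb E\exp\big(\mathrm{Reg}(q^{(m)};x^n)/\Lambda\big)\le m^{6d}.
$$

This forecaster has regret $O(d\log m\log\log m)$. Its expert guesses a unit interval containing each margin $\theta^Tx_t$ by sampling a face of the polyhedron defined by its earlier guesses. The cost of correct guesses telescopes, apart from the new faces that each covariate creates. A face involves at most $d$ covariates, so on average only a fraction $d/t$ of the faces are new in round $t$.

Combining the two constructions gives our main result.

**Theorem 2.** *For unrestricted logistic regression in $\mathbb R^d$ there is a deterministic forecaster $q$ with the following property. For all $n$, all $\delta\in(0,1)$ and all exchangeable $x^n$, with probability at least $1-\delta$,*

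$$
\mathrm{Reg}(q;x^n)\le C\log\log(16d)\left(d\log(2dn)+\log\frac1\delta\right).
$$

Appendix B proves both results. Integrating the tail gives the upper bound in (1).

### 3.1 Comparison with the lower bound

We recall the standard argument for the lower bound in (1). Let $\mu$ be uniform on the standard basis, and let $n_j$ count the occurrences of $e_j$. Every forecaster satisfies

$$
\mathrm{Reg}(q;x^n)\ge\log\sum_{y^n}\sup_\theta\prod_{t\le n}p_\theta(y_t\mid x_t)=\sum_{j\le d}\log Z_{n_j},
$$

where $Z_0=1$ and $Z_r=\sum_{i=0}^r\binom ri(i/r)^i(1-i/r)^{r-i}$ [14].

Each summand of $Z_r$ is at least $(2r)^{-1/2}$ [4, Lemma 17.5.1], so $Z_r\ge\max\{1,\sqrt{r/2}\}$. The binomial count $n_j$ is at least $\lfloor n/d\rfloor$ with probability at least $1/2$. Taking expectations gives the bound.

## 4 Discussion

Exchangeability of the covariates removes all dependence on scale from logistic regret while keeping its logarithmic growth in $n$. The same holds for models that are not convex in their parameters. The forecasters need neither the covariate law nor the horizon.

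Two questions remain. First, we determine the exact order in $n$ for every $d$, but the dependence on $d$ only up to the factor $\log\log d$. Second, our mixtures have exponentially many components in $d$, and we do not give a polynomial-time implementation.

## References

1. A. Bhatt and Y.-H. Kim. Sequential prediction under log-loss with side information. *ALT*, 2021.
2. B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 1993.
3. K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
4. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
5. F. Di Gennaro, S. Chakraborty and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
6. E. Ezra, S. Har-Peled, H. Kaplan and M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. *Discrete Comput. Geom.*, 2020.
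7. D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.
8. P. Jacquet, G. Shamir and W. Szpankowski. Precise minimax regret for logistic regression. *ISIT*, 2022.
9. S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.
10. N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
11. S. Meiser. Point location in arrangements of hyperplanes. *Inform. and Comput.*, 1993.
12. J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.
13. R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.
14. Y. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 1987.
15. V. Vovk. Aggregating strategies. *COLT*, 1990.
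16. C. Wu, M. Heidari, A. Grama and W. Szpankowski. Expected worst case regret via stochastic sequential covering. *TMLR*, 2023.
17. C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

## A Proof of Theorem 1

We first collect the properties of Algorithm 1 that both theorems use. In each application, $W_t$ is a fixed function of $x_t$ and a *seed*. The seeds are i.i.d. and independent of the covariates, so the covariate–seed pairs are exchangeable.

For fixed bundles, a *run* is a possible outcome of the algorithm's choices in rounds $1,\dots,n$. Its *depth* $j$ is the number of codes drawn, and these draws divide the rounds into $j+1$ *phases*. A run of depth $j$ has probability at least $b^{-j}$ and contains at most $m(j+1)$ cuts.

**Every $\theta$ has a run with $\theta\in R_t$ for all $t$.** Suppose that $\theta\in R$ when the list fills. Let $H$ record the sign at $\theta$ of every listed function, using two weak inequalities for a zero. Lemma 1 gives a code whose set contains $\theta$ and on which all these signs are constant. That code is admissible. In particular, step 3 always has an admissible code.

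Let $J_n$ be the largest depth of a run.

**Lemma 2.** *For every integer $J\ge1$,*

$$
\mathbb P(J_n>J)\le\exp\Big(J\log b-J(m-2D)(m/n)^{1/J}\Big).
$$

Along a run, let $\pi_t$ be the probability that the bundle built from $x_t$ and a fresh seed cuts $R_t$.

**Lemma 3.** *With probability at least $1-\delta$, every run satisfies*

$$
\sum_{t\le n}\pi_t\le2\big[m(j+1)+j\log b+\log(1/\delta)\big],
$$

*where $j$ is its depth.*

Finally, we average out the seeds. Let $q_\omega$ be the mixture (2) with the seeds $\omega$ held fixed, so that $\bar q(y^n\Vert x^n)=\mathbb E_\omega\,q_\omega(y^n\Vert x^n)$. If $\mathbb P_\omega(\mathrm{Reg}(q_\omega;x^n)\le B)\ge1/2$, then $\mathrm{Reg}(\bar q;x^n)\le B+\log2$. By Markov's inequality,

$$
\mathbb P\big(\mathrm{Reg}(\bar q;x^n)>B+\log2\big)\le2\,\mathbb P\big(\mathrm{Reg}(q_\omega;x^n)>B\big). \tag{3}
$$

### A.1 Proof of Theorem 1 from the lemmas

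The seed of round $t$ consists of $K$ independent draws from $\nu$. The bundle $W_t$ lists the $s=Kk$ affine functions associated with $x_t$ and these draws. Put

$$
L=\log(2Ds)\ge\log4,\qquad m=\lceil42DL\rceil\le43DL .
$$

Then $4ms+1\le87Le^L\le e^{5L}$, so

$$
\log b\le10DL,\qquad m-2D\ge40DL. \tag{4}
$$

Let $w_t$ be the $\nu$-probability that the $k$ functions of $(x_t,\xi)$ cut $R_t$. When they do not, all $\theta\in R_t$ produce the same label. Let $\gamma_t(y)$ be the probability that they do not cut $R_t$ and this common label is $y$. Since $\sum_y\gamma_t(y)=1-w_t$, the expert can predict with the p.m.f.

$$
q_t(y)=\frac{\gamma_t(y)+w_t}{1+(K-1)w_t}.
$$

For $\theta\in R_t$ we have $p_\theta(y\mid x_t)\le\gamma_t(y)+w_t$. Also,

$$
\pi_t=1-(1-w_t)^K\ge\tfrac12\min\{Kw_t,1\}.
$$

With $\kappa=\max\{1,\log K\}$, it follows that for every $y$,

$$
\log\frac{p_\theta(y\mid x_t)}{q_t(y)}\le\log\big(1+(K-1)w_t\big)\le\min\{Kw_t,\log K\}\le2\kappa\pi_t. \tag{5}
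$$

Set

$$
J=\left\lceil\max\{0,\log_2(n/m)\}+\frac{\log(1/\delta)}{10DL}\right\rceil .
$$

Then $(m/n)^{1/J}\ge1/2$, so Lemma 2 and (4) give $\mathbb P(J_n>J)\le e^{-10DLJ}\le\delta$.

Suppose that $J_n\le J$ and that the event of Lemma 3 holds. Given $\theta$ and $y^n$, bound $q_\omega$ from below by the contribution of one run whose regions contain $\theta$. By (5),

$$
\begin{aligned}
\mathrm{Reg}(q_\omega;x^n)&\le J\log b+4\kappa\big[m(J+1)+J\log b+\log(1/\delta)\big]\\
&\le222\,\kappa DL(J+1)+4\kappa\log(1/\delta).
\end{aligned}
$$

This fails with probability at most $2\delta$. Apply (3) and replace $\delta$ by $\delta/4$. ∎

### A.2 Proof of Lemma 1

We use induction on $D$. Let $P_0$ be the one-point space $\mathbb R^0$, for which the claim is immediate.

For $D\ge1$, write points as $(\theta',z)$ with $z\in\mathbb R$. Call a condition $h$:

- *upper* if it reads $z\le f_h(\theta')$ or $z<f_h(\theta')$;
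- *lower* if it reads $z\ge f_h(\theta')$ or $z>f_h(\theta')$;
- *flat* if it does not involve $z$.

Given two conditions $h_1,h_2$, associate with each condition $h$ a condition $h'$ on $\mathbb R^{D-1}$ as follows.

- If $h$ is flat, then $h'=h$.
- If $h$ and $h_1$ are upper, then $h'$ is $f_{h_1}\le f_h$. We make it strict when $h$ is strict and $h_1$ is not.
- If $h$ and $h_2$ are lower, then $h'$ is $f_{h_2}\ge f_h$. We make it strict when $h$ is strict and $h_2$ is not.
- Otherwise, $h'$ is blank.

Define $P_D(h_1,\dots,h_{2D})$ to be the set of $(\theta',z)$ that satisfy $h_1$ and $h_2$ and have $\theta'\in P_{D-1}(h_3',\dots,h_{2D}')$.

Now let $\theta=(\theta',z)$ satisfy $H$. Choose $h_1$ to be an upper condition in $H$ that minimizes $f_h(\theta')$, preferring a strict one in a tie. Choose $h_2$ to be a lower condition that maximizes $f_h(\theta')$, with the same preference. Use a blank if the relevant kind is absent.

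By these choices, $\theta'$ satisfies $h'$ for every $h\in H$. Moreover, a point that satisfies $h_1$ and $h_2$, and whose projection satisfies $h'$, also satisfies $h$. Apply the induction hypothesis to $\theta'$ and $\{h':h\in H\}$. Then take $h_3,\dots,h_{2D}$ to be preimages of the selected conditions, leaving blanks as blanks. ∎

### A.3 Proof of Lemma 2

By exchangeability, we may assume that a fixed collection of $n$ bundles arrives in uniformly random order. Fix codes $a_1,\dots,a_J$, and feed them to Algorithm 1 for as long as they are admissible.

Let $E_j$ be the event that the first $j$ codes are used by the end of round $n$. On $E_j$, let $\tau_j$ be the round in which $a_j$ is used, and let $R^{(j)}$ be the resulting region. Set $\tau_0=0$ and $R^{(0)}=\mathbb R^D$. Let $N_j$ count the bundles after round $\tau_j$ that cut $R^{(j)}$. Because the collection is fixed, $N_j$ is determined by the history $\mathcal F_j$ up to round $\tau_j$.

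We claim that, on $E_{j-1}$,

$$
\mathbb E\Big[\mathbf 1_{E_j}\exp\big((m-2D)N_j/N_{j-1}\big)\ \Big|\ \mathcal F_{j-1}\Big]\le1. \tag{6}
$$

If $N_{j-1}<m$, then $E_j$ fails and the left side is zero. Otherwise, the next list is a uniform ordered sample, without replacement, from the $N_{j-1}$ remaining bundles that cut $R^{(j-1)}$.

Condition on the bundles in the at most $2D$ positions that $a_j$ names. This fixes the candidate region $R'=R^{(j-1)}\cap P_D(a_j)$. Let $N'$ be the number of the $N_{j-1}$ bundles that cut $R'$. If a named bundle cuts $R'$, then $E_j$ fails. If not, $E_j$ requires all the other positions to avoid these $N'$ bundles. That has probability at most

$$
(1-N'/N_{j-1})^{m-2D}\le\exp\big(-(m-2D)N'/N_{j-1}\big).
$$

Every bundle that cuts $R'$ also cuts $R^{(j-1)}$, so $N_j=N'$ on $E_j$. This proves (6).

Iterating (6) gives

$$
\mathbb E\Big[\mathbf 1_{E_J}\exp\Big((m-2D)\sum_{j=1}^JN_j/N_{j-1}\Big)\Big]\le1.
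$$

On $E_J\cap\{N_J\ge m\}$, the inequality of arithmetic and geometric means gives

$$
\sum_{j=1}^J\frac{N_j}{N_{j-1}}\ge J(N_J/N_0)^{1/J}\ge J(m/n)^{1/J}.
$$

This event therefore has probability at most $\exp(-J(m-2D)(m/n)^{1/J})$. If $J_n>J$, it occurs for one of the $b^J$ code sequences. A union bound completes the proof. ∎

### A.4 Proof of Lemma 3

Fix $x^n$, and let $I_t$ indicate that $W_t$ cuts $R_t$. Given the earlier seeds and choices,

$$
\mathbb E\,e^{-I_t}=1-(1-e^{-1})\pi_t\le e^{-\pi_t/2}.
$$

Hence $\exp\big(\sum_{t\le n}(\pi_t/2-I_t)\big)$ has expectation at most one over the seeds and the choices. With probability at least $1-\delta$ over the seeds, its expectation over the choices is at most $1/\delta$.

A run of depth $j$ has probability at least $b^{-j}$, so on this event it satisfies

$$
\sum_{t\le n}(\pi_t/2-I_t)\le j\log b+\log(1/\delta).
$$

The lemma follows from $\sum_tI_t\le m(j+1)$. ∎

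## B Proof of Theorem 2

We first derive the theorem from Proposition 1, and then prove the proposition.

### B.1 Proof of Theorem 2 from Proposition 1

Set $D=d$ and $s=m=(32d)^4$. The seed $U_t$ is uniform on $(0,1)$, and $W_t$ lists the functions

$$
\theta\mapsto\theta^Tx_t-\sigma^{-1}\Big(\frac{U_t+i}{m}\Big),\qquad i=0,\dots,m-1 .
$$

With these choices,

$$
d\log m\le\log b\le6d\log m,\qquad\frac{m-2d}{\sqrt m}\ge512d^2\ge2\log b. \tag{7}
$$

The expert runs Algorithm 1 and predicts in one of two ways.

**Rounds without a cut.** Since $R_t$ is convex, $\{\sigma(\theta^Tx_t):\theta\in R_t\}$ is an interval. Let $p_t^-\le p_t^+$ be its endpoints, and let $w_t=p_t^+-p_t^-$. The expert predicts

$$
q_t(1)=\frac{p_t^+}{1+w_t},\qquad q_t(-1)=\frac{1-p_t^-}{1+w_t}.
$$

Its excess loss relative to any $\theta\in R_t$ is at most $w_t$.

A grid point $(U_t+i)/m$ in the interior of the interval causes a cut, so $\pi_t\ge\min\{1,mw_t\}$. In a round without a cut we must have $w_t\le1/m$, and hence $w_t\le\pi_t/m$.

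**Rounds with a cut.** In each phase, the expert starts a fresh copy of $q^{(m)}$ and runs it on the at most $m$ rounds with a cut. Let $r_i$ be the value of $\mathrm{Reg}(q^{(m)};\cdot)$ on the covariates of those rounds in phase $i$, with $r_i=0$ if there are none. This quantity depends on neither the labels nor $\theta$.

Given $\theta$, keep one run whose regions contain it. If that run has depth $j$, then for all $y^n$,

$$
\log\frac{\prod_tp_\theta(y_t\mid x_t)}{q_\omega(y^n\Vert x^n)}\le j\log b+\frac1m\sum_{t\le n}\pi_t+\sum_{i=0}^jr_i. \tag{8}
$$

We bound the right side for all runs at once. Set

$$
J=\left\lceil\frac{2\log n}{\log m}+\frac{\log(1/\delta)}{d\log m}\right\rceil .
$$

Then $(m/n)^{1/J}\ge m^{-1/2}$, so Lemma 2 and (7) give $\mathbb P(J_n>J)\le b^{-J}\le\delta$.

Since $\log b\le m$, Lemma 3 bounds the middle term of (8) by $4(j+1)+2\log(1/\delta)$, except with probability $\delta$.

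For the last term, condition on the unordered collection of covariate–seed pairs. Fix a code sequence of length $j$, and use the notation of Appendix A.3. Given $\mathcal F_i$, on $E_i$, the covariates passed to $q^{(m)}$ in phase $i$ form a uniform sample without replacement of the fixed size $\min\{m,N_i\}$. They are therefore exchangeable, and Proposition 1 gives

$$
\mathbb E\big[e^{r_i/\Lambda}\mid\mathcal F_i\big]\le m^{6d}.
$$

On $E_{i+1}$, the value $r_i$ is determined by $\mathcal F_{i+1}$. Iterating yields

$$
\mathbb E\Big[\mathbf 1_{E_j}\exp\Big(\sum_{i=0}^jr_i/\Lambda\Big)\Big]\le m^{6d(j+1)}.
$$

There are at most $b^{J+1}$ code sequences of length at most $J$. By Markov's inequality and (7), except with probability $\delta$, all runs of depth $j\le J$ satisfy

$$
\sum_{i=0}^jr_i\le\Lambda\big[12(J+1)d\log m+\log(1/\delta)\big].
$$

Finally,

$$
(J+1)d\log m\le2d\log(mn)+\log(1/\delta),\qquad\Lambda\le C\log\log(16d).
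$$

So with probability at least $1-3\delta$, the right side of (8) is at most $C\log\log(16d)\,\big(d\log(2dn)+\log(1/\delta)\big)$ for every run. Apply (3) and replace $\delta$ by $\delta/6$. ∎

### B.2 Proof of Proposition 1

We need to turn a randomized guess of a margin into a prediction that is accurate for both labels. For a distribution $\lambda$ on $\mathbb R$ with smallest median $\mathrm{med}(\lambda)$, define a p.m.f. on $\{\pm1\}$ by

$$
q_\lambda(y)\ \propto\ \max\Big\{\sigma\big(y\,\mathrm{med}(\lambda)\big),\ e^{-1/2}\!\int\sigma(yv)\,d\lambda(v)\Big\}.
$$

**Lemma 4.** *Let $u\in\mathbb R$ and $c\ge0$. Suppose that $\lambda$ dominates a measure on $[u-\frac12,u+\frac12]$ with density at most one and mass at least $e^{-c}$. Then $q_\lambda(y)\ge e^{-8c}\sigma(yu)$ for both values of $y$.*

The proof is in Appendix B.3.

**The expert.** Let $A=\lceil\log m\rceil$. In round $t$, draw $U_t$ uniformly on $(0,1)$. The $M=2A+1$ *slabs* are the open intervals

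$$
(U_t+i-1,\ U_t+i),\qquad i=-A,\dots,A,
$$

with the first extended to $-\infty$ and the last to $+\infty$. Slab $i$ has *center* $U_t+i-\frac12$. The expert selects one slab $S_t$ in each round.

After round $t$, a *face* is a nonempty set of parameters $\vartheta\in\mathbb R^d$ obtained by imposing one of the following for each $i\le t$:

- $\vartheta^Tx_i\in S_i$; or
- $\vartheta^Tx_i$ equals a specified finite endpoint of $S_i$, in which case the face *pins* round $i$.

Faces are convex and pairwise disjoint. Let $V_t$ be their number, so that $V_0=1$.

Almost surely, no face pins more than $d$ rounds. Indeed, a linear dependence among the pinned covariates would force one of finitely many nontrivial affine equations in the independent variables $U_i$.

To select $S_t$, the expert draws a face $F$ from round $t-1$ uniformly and forms the interval $I_F=\{\vartheta^Tx_t:\vartheta\in F\}$. If $I_F$ lies inside one slab, it selects that slab. Otherwise, or if there are no faces, it selects a slab uniformly.

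Let $\lambda_t$ be the law of the center of $S_t$ given $x^t$, $U^{t-1}$ and $S^{t-1}$. The expert predicts $q_{\lambda_t}$, and $q^{(m)}$ is its mixture (2).

**The cost of following a parameter.** Fix $x^n$ and $\theta$. Almost surely, each $\theta^Tx_t$ lies in a slab. We consider the history in which $S_t$ is this slab for every $t$. Along it, $V_t\ge1$. Let $Q_t$ be the probability of selecting $S_t$ given $U^t$ and $S^{t-1}$, and let $\varphi_t$ be the fraction of the $V_t$ faces that pin round $t$.

Among the faces from round $t-1$, let $\alpha$ count those with $I_F\subseteq S_t$, and let $\beta$ count those for which $I_F$ contains an endpoint of $S_t$. The selection rule gives

$$
Q_t\ge\frac{\alpha+\beta/M}{V_{t-1}}.
$$

A face of the first kind yields exactly one face in round $t$. A face of the second kind yields at most three, and at least one of them pins round $t$. Any other face yields none, because $I_F$ is an interval. Thus $V_t\le\alpha+3\beta$ and $\beta\le\varphi_tV_t$, so

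$$
\alpha+\beta/M\ge V_t\max\Big\{\frac1{3M},\ 1-3\varphi_t\Big\}.
$$

Use the first entry of the maximum when $\varphi_t>1/6$, and the second otherwise. In both cases,

$$
-\log Q_t\le\log\frac{V_{t-1}}{V_t}+6\log(3M)\,\varphi_t .
$$

Since $V_0=1\le V_n$, summing gives

$$
\sum_{t\le n}-\log Q_t\le6\log(3M)\sum_{t\le n}\varphi_t. \tag{9}
$$

**The cost of the predictions.** Let $u_t(\theta)$ be $\theta^Tx_t$ clipped to $[-A,A]$. It lies in the same slab as $\theta^Tx_t$. As $U_t$ varies, the center of that slab is uniform on $[u_t(\theta)-\frac12,\,u_t(\theta)+\frac12]$.

Put $c_t=\mathbb E_{U_t}[-\log Q_t]$. The part of $\lambda_t$ that comes from selecting this slab has density at most one. By Jensen's inequality, its mass is $\mathbb E_{U_t}Q_t\ge e^{-c_t}$. Lemma 4 therefore gives

$$
q_{\lambda_t}(y)\ge e^{-8c_t}\sigma\big(y\,u_t(\theta)\big).
$$

In the mixture (2), keep only the history that follows $\theta$, and apply Jensen's inequality over $U^n$. The slab selections cost $\mathbb E_U\sum_t-\log Q_t$, and the predictions cost at most eight times as much. By (9), for every $y^n$,

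$$
\log\frac{\prod_t\sigma\big(y_tu_t(\theta)\big)}{q^{(m)}(y^n\Vert x^n)}\le9\,\mathbb E_U\sum_{t\le n}-\log Q_t\le\Lambda\,\psi(\theta),\qquad\psi(\theta):=\mathbb E_U\sum_{t\le n}\varphi_t. \tag{10}
$$

**Backwards analysis.** We may assume that a fixed collection of $n$ covariates arrives in uniformly random order. Fix $\theta$, condition on the unordered collection of pairs $(x_t,U_t)$, and reveal their order from last to first.

Given the pairs in rounds $t+1,\dots,n$, the faces after round $t$ are determined, and the pair in round $t$ is uniform among the remaining $t$. Each face pins at most $d$ of these pairs, so $\varphi_t$ has conditional mean at most $d/t$. Since $e^\varphi\le1+2\varphi$ on $[0,1]$, Jensen's inequality gives

$$
\mathbb E\,e^{\psi(\theta)}\le\mathbb E\exp\Big(\sum_{t\le n}\varphi_t\Big)\le\prod_{t\le n}\Big(1+\frac{2d}t\Big)\le(em)^{2d}. \tag{11}
$$

**Uniformity in the parameter.** Consider the tests $\theta^Tx_t\ge i/m$ for $t\le n$ and integers $|i|\le Am$. There are at most $m^3-1$ of them. The class $\{(x,z)\mapsto\mathbf 1[\theta^Tx\ge z]:\theta\in\mathbb R^d\}$ has VC dimension at most $d$. By Sauer's lemma, the tests have at most $m^{3d}$ joint outcomes.

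Let $\Theta_0$ contain one parameter for each outcome, chosen without reference to the order of the covariates. Every $\theta$ has a representative $\theta_0\in\Theta_0$ with $|u_t(\theta)-u_t(\theta_0)|\le1/m$ for all $t$.

Clipping reduces a probability by a factor of at most $1+e^{-A}\le1+1/m$, and $\log\sigma$ is $1$-Lipschitz. Since $n\le m$,

$$
\prod_{t\le n}p_\theta(y_t\mid x_t)\le e^2\prod_{t\le n}\sigma\big(y_tu_t(\theta_0)\big).
$$

By (10), $\mathrm{Reg}(q^{(m)};x^n)\le2+\Lambda\max_{\theta_0\in\Theta_0}\psi(\theta_0)$. Using (11) and $m\ge16$, we conclude that

$$
\mathbb E\exp\big(\mathrm{Reg}(q^{(m)};x^n)/\Lambda\big)\le e^{2/\Lambda}\,m^{3d}(em)^{2d}\le m^{6d}.\qquad∎
$$

### B.3 Proof of Lemma 4

The part of $\lambda$ not accounted for by the dominated measure has mass at most $1-e^{-c}\le c$. Because $\log\sigma$ is $1$-Lipschitz,

$$
e^{-1-c}\sigma(yu)\le e^{-1/2}\int\sigma(yv)\,d\lambda(v)\le\sigma(yu)+c. \tag{12}
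$$

Suppose first that $c\ge1/4$. The normalizing constant of $q_\lambda$ is at most $2$, so (12) gives

$$
q_\lambda(y)\ge\tfrac12e^{-1-c}\sigma(yu)\ge e^{-8c}\sigma(yu).
$$

Now suppose that $c<1/4$. For any $c'\in(c,\frac12)$, each of the half-lines $(-\infty,u-c']$ and $[u+c',\infty)$ has $\lambda$-mass at most $\frac12-c'+c<\frac12$. Hence $|\mathrm{med}(\lambda)-u|\le c$.

Together with (12), this places the maximum that defines $q_\lambda(y)$ between $e^{-c}\sigma(yu)$ and $e^c\sigma(yu)+c$. The normalizing constant is then at most $e^c+2c\le e^{3c}$, and so $q_\lambda(y)\ge e^{-4c}\sigma(yu)$. ∎
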